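# Separating the sum-of-squares, Putinar and Schmüdgen hierarchies of upper bounds for polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre's upper bounds on the minimum of a polynomial $f$ over a compact semialgebraic set minimize the mean of $f$ over polynomial densities of degree $2r$ with respect to a reference measure. The densities may be taken from the sums of squares, the quadratic module or the preordering. Slot pointed out that no example was known in which these choices behave differently as $r\to\infty$. We show that, for the Lebesgue measure on suitable nonconvex sets, the three errors can be of exact order $r^{-a_0}$, $r^{-a_1}$ and $r^{-a_2}$, for any even integers $2\le a_0\le a_1\le a_2$. We then determine all triples of positive real exponents that occur for absolutely continuous reference measures. They are those with $a_0\le a_1\le a_2$ and $1/a_0\le 1/a_2+1/2$, and each occurs for a linear objective on the four-dimensional simplex. For singular measures, the gap can be arbitrarily large.

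## 1. Introduction

We study the minimum $f_{\min}$ of a polynomial $f\in\mathbb R[\mathbf x]$ over a compact set
$$\mathbf X=\{\mathbf x\in\mathbb R^n: g_1(\mathbf x)\ge0,\dots,g_m(\mathbf x)\ge 0\}$$
described by polynomials $g_j$. The mean of $f$ under any probability measure on $\mathbf X$ is at least $f_{\min}$. Lasserre [7] turned this into a convergent hierarchy of semidefinite programs, by using measures whose densities are polynomials with a certificate of nonnegativity. This paper asks how much the type of certificate matters.

### 1.1. Positivity certificates and hierarchies of upper bounds

Write $g_J=\prod_{j\in J}g_j$. Consider the sums $\sum_J g_J\sigma_J$, where each $\sigma_J$ is a sum of squares and $\deg(g_J\sigma_J)\le 2r$. Allowing only $J=\emptyset$ gives the cone $\Sigma_{2r}$. Allowing $|J|\le1$ gives the truncated quadratic module $\mathcal Q_{2r}$ (Putinar type). Allowing all $J\subseteq[m]$ gives the truncated preordering $\mathcal T_{2r}$ (Schmüdgen type). All three lie in the cone $\mathcal P_{2r}$ of polynomials of degree at most $2r$ that are nonnegative on $\mathbf X$.

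Fix a finite measure $\mu$ with support $\mathbf X$. For $\mathcal C\in\{\Sigma,\mathcal Q,\mathcal T,\mathcal P\}$, the error of the upper bound of order $r$ is
$$E_r(\mathcal C)=\inf\Big\{\int (f-f_{\min})\,q\,d\mu:\ q\in\mathcal C_{2r},\ \int q\,d\mu=1\Big\}.$$
It is nonincreasing in $r$, and
$$E_r(\Sigma)\ge E_r(\mathcal Q)\ge E_r(\mathcal T)\ge E_r(\mathcal P).$$
We say that $\mathcal C$ has *exponent* $a$ if $E_r(\mathcal C)=r^{-a+o(1)}$.

### 1.2. Related work

**Convergence rates.** De Klerk, Hess and Laurent [3] proved $E_r(\mathcal T)=O(1/r^2)$ on the hypercube with the Chebyshev measure. De Klerk and Laurent [4] showed that sums of squares achieve the same rate there, and that it is tight for both cones. Slot [11, Theorems 5 and 6] proved $E_r(\mathcal T)=O(1/r^2)$ for Chebyshev-type measures on the unit ball $B^n$ and the standard simplex $\Delta^n$. For the Lebesgue measure on these sets, that rate already holds for $\Sigma$ [13].

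Call $\mathbf X$ a *domain* if it is connected and is the closure of its interior. For the Lebesgue measure on any semialgebraic domain, Slot and Laurent [12] proved $E_r(\Sigma)=O(\log^2r/r^2)$. See [9] for a survey, and [5, 14] for noncompact sets.

**Separations.** None of these results shows an asymptotic advantage for the larger cones. Slot [11, Section 1.2.2] records that no example separating $\Sigma$, $\mathcal Q$ and $\mathcal T$ was known, and we are not aware of a later one. The closest result is in [12]. It separates $\Sigma$ from the smaller cone of densities $\sigma\circ f$, with $\sigma$ a univariate sum of squares, which was introduced in [8].

### 1.3. Our contributions

We first show that the quadratic module can improve on sums of squares by any power of $r$, for a linear objective and the Lebesgue measure.

**Theorem 1.** *For every even integer $b\ge2$ there are a domain $\mathbf X\subseteq\mathbb R^4$, described by six polynomial inequalities, and a linear polynomial $f$ such that, for the Lebesgue measure,*
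$$E_r(\Sigma)=\Theta(r^{-2}),\qquad E_r(\mathcal Q)=O(r^{-b}).$$

All four cones can be separated at once, with prescribed even exponents.

**Theorem 2.** *Let $2\le a_0\le a_1\le a_2\le a_3$ be even integers. There are a semialgebraic domain $\mathbf X\subseteq\mathbb R^{13}$ and a polynomial $f$ such that, for the Lebesgue measure,*
$$E_r(\Sigma)=\Theta(r^{-a_0}),\quad E_r(\mathcal Q)=\Theta(r^{-a_1}),\quad E_r(\mathcal T)=\Theta(r^{-a_2}),\quad E_r(\mathcal P)=\Theta(r^{-a_3}).$$

These sets are explicit and their quadratic modules are Archimedean. They are not convex, and the degrees of their constraints grow with the exponents. By [12], the restriction $a_0\ge2$ is necessary.

Other reference measures allow exponents below $2$. In this range there is a limit on how far apart the hierarchies can be.

**Theorem 3.** *Suppose that the absolutely continuous part of $\mu$ is nonzero. Let $f$ be any polynomial and let $b>0$. If $E_r(\mathcal P)=O(r^{-b})$, then*
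$$E_r(\Sigma)=O(r^{-a}),\qquad\text{where }\ \frac1a=\frac1b+\frac12 .$$

Apart from the inclusions between the cones, this is the only restriction on the exponents, even on the simplex and the ball. We use the standard descriptions $\Delta^n=\{x_i\ge0,\ 1-\sum_ix_i\ge0\}$ and $B^n=\{1-\|\mathbf x\|^2\ge0\}$.

**Theorem 4.**

*(i) Let $0<a_0\le a_1\le a_2$ be real numbers with $1/a_0\le 1/a_2+1/2$. There is an absolutely continuous measure with support $\Delta^4$ such that, for $f=x_1$, the cones $\Sigma,\mathcal Q,\mathcal T$ have exponents $a_0,a_1,a_2$.*

*(ii) Let $0<a_0\le a_1$ be real numbers with $1/a_0\le1/a_1+1/2$. There is an absolutely continuous measure with support $B^3$ such that, for $f=x_1^2$, the cones $\Sigma$ and $\mathcal Q=\mathcal T$ have exponents $a_0$ and $a_1$.*

*In both parts, the error with exponent $a_j$ is $\Omega(r^{-a_j})$ and $O\big((\log^7 r/r)^{a_j}\big)$.*

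For example, suppose that the rate $E_r(\mathcal T)=O(1/r^2)$ of [11] holds for some absolutely continuous measure. Then $E_r(\Sigma)=O(1/r)$, and no better conclusion is possible in general.

Without absolute continuity there is no analogue of Theorem 3.

**Theorem 5.** *Let $(\varphi_r)$ and $(\psi_r)$ be positive sequences tending to zero. There is a singular measure with support $\Delta^4$ such that, for $f=x_1$ and all large $r$,*
$$E_r(\mathcal Q)\ge\varphi_r,\qquad E_r(\mathcal T)\le\psi_r .$$

| Set | Measure | Exponents of $\Sigma,\mathcal Q,\mathcal T$ | Reference |
|---|---|---|---|
| $[-1,1]^n$ | Chebyshev | $2,2,2$ for worst-case $f$ | [3, 4] |
| any semialgebraic domain | Lebesgue | all at least $2$ | [12] |
| suitable domains | Lebesgue | any even $2\le a_0\le a_1\le a_2$ | Theorem 2 |
| $\Delta^4$ | suitable densities | exactly $a_0\le a_1\le a_2$ with $\frac1{a_0}\le\frac1{a_2}+\frac12$ | Theorems 3, 4 |

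*Table 1. Known and new results on the positive, finite exponents of the upper bounds.*

### 1.4. Outline of the proof technique

The constructions use pairs of measures $\alpha,\beta$ with two properties:

- **(S1)** Every square of moderate degree has a smaller integral against $\alpha$ than against $\beta$, up to a constant.
- **(S2)** One constraint $g$ has a much larger integral against $\alpha$ than against $\beta$.

We place $\alpha$ where $f$ is very small and spread $\beta$ over larger values of $f$. By (S1), a square cannot concentrate on $\alpha$. By (S2), multiplication by $g$ does so at a constant cost in degree. An extra variable $s$ indexes a family of such pairs, which supplies one for every accuracy.

For Theorems 4 and 5, a pair of measures on an interval suffices. For Theorems 1 and 2, both must be restrictions of the Lebesgue measure. We take a small half-disc for $\alpha$, and three thin strips pointing at its centre for $\beta$. Then (S2) is a volume computation, and (S1) follows by Hermite interpolation at the three directions of the strips.

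**Organization.** Section 2 collects univariate tools. Section 3 constructs the set used in Theorems 1 and 2, and Section 4 analyzes it. Section 5 proves Theorem 3, and Section 6 proves Theorems 4 and 5. The interpolation argument is in Appendix A.

## 2. Preliminaries

### 2.1. Notation

We write $\|p\|_A=\sup_A|p|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data of the theorem being proved. They do not depend on $r$, on the polynomial being estimated, or on the parameters $s,\tau,\epsilon,\delta,k$ below. The *mean* of a function $h$ under $q$ is $\int hq\,d\mu/\int q\,d\mu$.

In all our examples $f_{\min}=0$. The inequality
$$\int fq\,d\mu\ge\lambda\int q\,d\mu\tag{1}$$
is additive in $q$ and in $\mu$. To bound the errors for $\Sigma,\mathcal Q,\mathcal T$ from below, it therefore suffices to check (1) for single terms $q=g_Jp^2$. This may be done separately for each piece of $\mu$. For upper bounds of polynomial order in $r$, densities of degree $O(r)$ suffice.

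### 2.2. Univariate inequalities

Let $p$ be a univariate polynomial of degree at most $N$, where $N\ge1$. The inequalities of A. and V. Markov and of Chebyshev (see [1, Chapter 5]) give
$$\|p'\|_{[0,L]}\le\frac{2N^2}{L}\|p\|_{[0,L]},\qquad \frac{|p^{(j)}(0)|}{j!}\le\frac{(4N^2/L)^j}{(2j)!}\|p\|_{[0,L]},\tag{2}$$
$$\|p\|_{[0,L]}\le e^{3N\sqrt{h/L}}\,\|p\|_{[h,L]}\qquad(0\le h\le L/2).\tag{3}$$
By (2), $|p|$ is at least half its maximum on an interval of length $L/(4N^2)$. Hence
$$\|p\|_{[0,L]}\le\frac{8N^2}{L}\int_0^L|p|,\tag{4}$$
and consequently
$$\int_0^\eta|p|\le\int_\eta^1|p|\qquad\big(0\le\eta\le 1/(16N^2)\big).\tag{5}$$

### 2.3. Polynomials with a peak at zero

Let $T_N$ be the Chebyshev polynomial of degree $N$. For $0<h\le1/2$, put
$$P_{N,h}(t)=T_N\Big(\frac{1+h-2t}{1-h}\Big).$$
Then $|P_{N,h}|\le1$ on $[h,1]$. On $[0,h]$ it is decreasing, and
$$\tfrac12e^{N\sqrt{h-t}}\le P_{N,h}(t)\le e^{3N\sqrt h}.\tag{6}$$
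The lower bound follows from $T_N(1+2u)\ge\frac12(1+2\sqrt u)^N$, and the upper bound from (3). The squares of these polynomials are, up to scaling, the needle polynomials of [6] used in [12, 13].

We also use the Jackson-type kernel
$$K_r(t)=\Big(\frac{1-T_r(1-2t)}{2r^2t}\Big)^{2M},$$
where $M$ is a large fixed integer. It is a square of degree $O(r)$. For $t=\sin^2\phi$, the expression in brackets equals $(\sin r\phi/(r\sin\phi))^2$. Thus $K_r\le\min\{1,(r^2t)^{-2M}\}$ on $[0,1]$, and $K_r\ge c$ on $[0,r^{-2}]$. It follows that
$$\int_0^1t^\theta K_r(t)\,dt=\Theta(r^{-2\theta-2})\qquad(0\le\theta<2M-1).\tag{7}$$

## 3. Construction of the semialgebraic set

Fix an even integer $b\ge2$. We use variables $(x,y,t,s)$ and abbreviate $\tau=s^{b/2}/4$. Put
$$h_0=x^2+y^2,\qquad h_1=x^2,\qquad h_2=(x-y)^2,\qquad h_3=(x+y)^2,$$
$$\omega_0=\tau^{10},\qquad\omega_1=\tau^{16},\qquad\omega_2=\omega_3=\tau^{32}.$$
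Let $\mathbf Y\subseteq\mathbb R^4$ be described by
$$g_1=x,\qquad g_2=\sum_{i=0}^3\omega_i^2\prod_{j\ne i}h_j-h_0h_1h_2h_3,\qquad g_3=h_0+\tau^{18}(\tau-t),$$
$$g_4=1-h_0,\qquad g_5=t(1-t),\qquad g_6=s(1-s).$$
Replacing $g_1$ by $g_1'=xh_0$ gives a second description of the same set, which we denote by $\mathbf Y'$. Both are Archimedean, since
$$3-x^2-y^2-t^2-s^2=g_4+2g_5+2g_6+(1-t)^2+(1-s)^2 .$$

### 3.1. The slices

Fix $s\in(0,1]$, so that $0<\tau\le1/4$. Let $F_s=\{(x,y):g_1,g_2,g_4\ge0\}$. The slice of $\mathbf Y$ at $s$ is
$$\mathbf Y_s=\big\{(x,y,t):\ (x,y)\in F_s,\ \ 0\le t\le\min\{1,\ \tau+h_0/\tau^{18}\}\big\}.\tag{8}$$
For every $i$ we have
$$g_2\ge(\omega_i^2-h_i)\prod_{j\ne i}h_j .\tag{9}$$
On the other hand, $g_2<0$ if $h_i>4\omega_i^2$ for all $i$. With $H=\{x\ge0,\ h_0\le1\}$, this gives
$$H\cap\bigcup_i\{h_i\le\omega_i^2\}\ \subseteq\ F_s\ \subseteq\ H\cap\bigcup_i\{h_i\le4\omega_i^2\}.\tag{10}$$
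So $F_s$ is essentially a small half-disc together with three strips.

**Lemma 6.** *The set $\mathbf Y$ is a domain.*

*Proof.* For fixed $s$, the polynomial $g_2$ is a nonnegative form of degree $6$ in $(x,y)$ minus a nonnegative form of degree $8$. Hence $g_2\ge0$ is preserved when $(x,y)$ is scaled by a factor in $[0,1]$. Any point can therefore be joined within $\mathbf Y$ to the segment $x=y=t=0$, by first lowering $t$ and then shrinking $(x,y)$. So $\mathbf Y$ is connected.

If $s>0$, the form of degree $6$ is positive away from the origin. Shrinking a nonzero point of $F_s$ thus makes $g_2$ and $g_4$ strictly positive. By (8), small changes of $x$, $t$ and $s$ then make all six constraints strictly positive. If $s=0$ and $(x,y)\ne0$, then some $h_i$ vanishes, and the point stays in $\mathbf Y$ when $s$ is increased slightly. Finally, points of $\mathbf Y$ with $(x,y)=0$ are limits of points of $\mathbf Y$ with $(x,y)\neq0$. ∎

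### 3.2. Comparing the disc with the strips

Let $D=\{(x,y):h_0\le\tau^{18}\}$. Put $\mathbf u_1=(0,1)$, $\mathbf u_2=(1,1)$, $\mathbf u_3=(1,-1)$ and
$$R_i=\{\xi\mathbf u_i+(\omega_i\zeta,0):\ \tau\le\xi,\zeta\le\tfrac12\},\qquad R=R_1\cup R_2\cup R_3 .$$
The next lemma is our version of (S1). It is proved in Appendix A.

**Lemma 7.** *For $0<\tau\le1/4$ and every $p\in\mathbb R[x,y]$ of degree at most $r$, where $r\geq 1$,*
$$\int_Dp^2\le Ce^{Cr\sqrt\tau}\int_Rp^2 .$$

The same estimate holds after multiplication by any constraint other than $g_1$. Call a polynomial *neutral* if it is a square times a product of distinct members of $\{g_1',g_2,\dots,g_6\}$.

**Lemma 8.** *Let $s\in(0,1]$. Then $R\subseteq F_s\setminus D$. Moreover, there is an absolute positive integer $C_1$ such that every neutral $q$ of degree at most $2r$ satisfies*
$$\int_D|q|\,dx\,dy\le Ce^{C_1r\sqrt\tau}\int_Rq\,dx\,dy\qquad(0\le t\le1).$$

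*Proof.* On $R_i$ we have $x\ge\tau^{17}$, $\tau^2\le h_0\le3/4$ and $h_i\le\omega_i^2/4$. We also have $h_j\ge\tau^2/4$ for $j\ne i$. Using (9) for $g_2$, we obtain on $R$, for $0\le t\le1$,
$$g_1'\ge\tau^{19},\qquad g_2\ge\tau^{70}/100,\qquad g_3\ge\tau^2/2,\qquad g_4\ge1/4 .$$
This proves the inclusion. On $D$ we have
$$|g_1'|\le\tau^{27},\qquad|g_2|\le16\tau^{72},\qquad|g_3|\le2\tau^{18},\qquad|g_4|\le1 .$$
The constraints $g_5,g_6$ are nonnegative and do not depend on $(x,y)$. So each of these six polynomials satisfies $\max_D|g|\le C\min_Rg$. Now apply Lemma 7. ∎

## 4. Analysis for the Lebesgue measure

### 4.1. A lower bound for neutral densities

Above $D$, the variable $t$ may be confined to an interval of length about $\tau$. We show that neutral densities gain nothing from this.

**Proposition 9.** *Let $\theta>0$ be fixed. Every neutral $q$ of degree at most $2r$ satisfies*
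$$\int_{\mathbf Y}t^\theta q\ge c\,r^{-2\theta}\int_{\mathbf Y}q .$$

*Proof.* Put $N=C_1r$ and $\eta=1/(16(2r+2N)^2)$. Fix $s\in(0,1]$ and let
$$V=\int_{\mathbf Y_s\cap\{t\ge\eta\}}q,\qquad\Lambda=e^{N\sqrt\tau}.$$
Since $\int_{\mathbf Y_s}t^\theta q\ge\eta^\theta V$, it suffices to show that $\int_{\mathbf Y_s}q\le CV$ and then integrate over $s$.

By (8), the variable $t$ ranges over all of $[0,1]$ when $(x,y)\in F_s\setminus D$. Applying (5) in $t$, and then Lemma 8, gives
$$\int_{(F_s\setminus D)\times[0,1]}q\le2V,\qquad\int_{D\times[0,1]}|q|\le C\Lambda V .\tag{11}$$
If $\tau\le2\eta$, then $\Lambda\le e$ and we are done.

Suppose that $\tau>2\eta$, and let $P=P_{N,\tau}$. By (6), $P(\eta)^2\ge\Lambda/4$. For $(x,y)\in F_s\cap D$, the segment $0\le t\le\tau$ lies in $\mathbf Y_s$. Applying (5) to $qP^2$, we find
$$P(\eta)^2\int_0^\eta q\,dt\ \le\ \int_0^\eta|q|P^2\,dt\ \le\ \int_\eta^1|q|P^2\,dt\ \le\ P(\eta)^2\int_\eta^\tau q\,dt+\int_\tau^1|q|\,dt .$$
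Divide by $P(\eta)^2$ and integrate over $F_s\cap D$. By (11), the integral of $q$ over $(F_s\cap D)\times[0,\eta]$ is at most $V+CV$. The rest of $\mathbf Y_s$ contributes at most $3V$. ∎

### 4.2. Two explicit densities

**Proposition 10.** *Consider the Lebesgue measure on $\mathbf Y$. Fix $\theta>0$ and take $M$ large enough. The mean of $t^\theta$ under $K_r(t)$ is $O(r^{-2\theta})$. The mean of $t$ under $xK_r(s)$ is $O(r^{-b})$.*

*Proof.* The volume of the section of $\mathbf Y$ at a given $t\in[0,1]$ is bounded above. It is bounded below by $\int_0^1\operatorname{area}(R)\,ds>0$. So the first claim follows from (7).

The slice $\mathbf Y_s$ contains the product of a half-disc of radius $\tau^{10}$ with $[0,\tau]$. Hence
$$\int_{\mathbf Y_s}x\ge\tfrac23\tau^{31}.$$
We bound $\int_{\mathbf Y_s}tx$ using the four sets on the right of (10).

- The first has area $O(\tau^{20})$. There $x\le2\tau^{10}$, and $t\le\tau+4\tau^2\le2\tau$ by (8).
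- The second has area $O(\tau^{16})$, and there $x\le2\tau^{16}$.
- The last two have area $O(\tau^{32})$.

Thus $\int_{\mathbf Y_s}tx\le C\tau^{32}$. By (7), the mean of $t$ is at most
$$C\,\frac{\int_0^1s^{16b}K_r(s)\,ds}{\int_0^1s^{31b/2}K_r(s)\,ds}=O(r^{-b}).\qquad∎$$

### 4.3. Proof of Theorem 1 and Theorem 2

For Theorem 1, take $\mathbf X=\mathbf Y$ and $f=t$. Squares are neutral, $K_r(t)$ lies in $\Sigma$, and $xK_r(s)$ lies in $\mathcal Q$. So Propositions 9 and 10 give the result.

For Theorem 2, take $b=a_3$ and
$$\mathbf X=\mathbf Y\times\mathbf Y\times\mathbf Y'\times[0,1],\qquad f=\sum_{i=0}^3t_i^{a_i/2}.$$
The first three factors have coordinates $(x_i,y_i,t_i,s_i)$ for $i=0,1,2$. The last is described by $t_3(1-t_3)\ge0$.

*Upper bounds.* For $j=0,1,2,3$, the density
$$\prod_{i<j}x_iK_r(s_i)\cdot\prod_{i\ge j}K_r(t_i)$$
has degree $O(r)$ and lies in $\Sigma,\mathcal Q,\mathcal T,\mathcal P$, respectively. By Proposition 10 and (7), the mean of $t_i^{a_i/2}$ is $O(r^{-a_3})$ for $i<j$, and $O(r^{-a_i})$ for $i\ge j$. So the mean of $f$ is $O(r^{-a_j})$.

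*Lower bounds.* Let $q=g_Jp^2$ have degree at most $2r$, and let $i\in\{0,1,2\}$. Suppose that the polynomial $x_i$ is not one of the constraints indexed by $J$. After fixing points in the other three factors, $q$ is neutral in factor $i$. By Proposition 9 and Fubini's theorem, (1) holds with $\lambda=cr^{-a_i}$.

For $\Sigma$ we may take $i=0$. For $\mathcal Q$ we may take at least one of $i=0$ and $i=1$. For $\mathcal T$ we may take $i=2$, because $x_2$ is not a constraint of $\mathbf Y'$. Finally, for any $q\in\mathcal P_{2r}$, inequality (5) in the variable $t_3$ gives (1) with $\lambda=cr^{-a_3}$. ∎

## 5. A limit on the separation

We now prove Theorem 3. A good density of any kind forces a sublevel set of $f$ to have large enough measure. We can then compose $f$ with a needle polynomial, as in [12].

We use the Remez inequality of Brudnyi and Ganzburg [2]. If $\mathbf B\subseteq\mathbb R^n$ is a convex body, $Z\subseteq\mathbf B$ has positive volume and $\deg q\le N$, then
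$$\|q\|_{\mathbf B}\le\Big(\frac{4n\operatorname{vol}\mathbf B}{\operatorname{vol}Z}\Big)^N\|q\|_Z .$$

*Proof of Theorem 3.* We may assume that $f_{\min}=0$ and $f\le1$ on $\mathbf X$. Choose $A$ such that $E_r(\mathcal P)<\epsilon:=Ar^{-b}$, and let $r$ be so large that $\epsilon\le1/6$. Take $q\in\mathcal P_{2r}$ with $\int q\,d\mu=1$ and $\int fq\,d\mu\le\epsilon$.

By assumption, $\mu$ dominates a positive multiple of the Lebesgue measure on some fixed set of positive volume. So $q\le C$ on a subset with at least half of that volume. The Remez inequality, applied in a ball containing $\mathbf X$, gives $\|q\|_{\mathbf X}\le C^r$. At least half of the mass of $q\,d\mu$ lies in $\{f\le2\epsilon\}$. Therefore
$$\mu\{f\le2\epsilon\}\ge\tfrac12C^{-r}.$$

Let $\sigma=P_{N,3\epsilon}(f)^2$. By Section 2.3,
$$\int\sigma\,d\mu\ge\tfrac18C^{-r}e^{2N\sqrt\epsilon},\qquad\int f\sigma\,d\mu\le3\epsilon\int\sigma\,d\mu+\mu(\mathbf X).$$
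Since $\log(1/\epsilon)=O(r)$, some $N=O(r/\sqrt\epsilon)=O(r^{b/a})$ gives $\int\sigma\,d\mu\ge\mu(\mathbf X)/\epsilon$. Then $E_{N\deg f}(\Sigma)\le4Ar^{-b}$. The theorem follows because the error is nonincreasing in the order. ∎

## 6. Reference measures on the simplex and the ball

Let $\ell\in\{1,2\}$ and $n=\ell+2$. The constraints of $\Delta^n$ are $x_1,\dots,x_n$ and $x_{n+1}:=1-\sum_{i\le n}x_i$. We write $x_J$ for their products. The objective is $f=x_1$.

### 6.1. A pair of measures on an interval

Let $U_h$ be the uniform probability measure on $[0,h]$. For $0<\delta\le1/2$, put
$$\alpha=\delta\,U_{\delta^2},\qquad\beta=U_{\delta^4}+\delta^4U_1 .$$
Property (S2) for the constraint $v\ge 0$ can be read off from
$$\int d\alpha=\delta,\qquad\int d\beta=1+\delta^4,\qquad\int v\,d\alpha=\delta^3/2,\qquad\int v\,d\beta=\delta^4.\tag{12}$$

**Lemma 11.** *Let $q=p^2$ or $q=(1-v)p^2$, where $p\in\mathbb R[v]$ has degree at most $r$. Then*
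$$\int q\,d\alpha\le Cr^6\delta\int q\,d\beta .$$

*Proof.* On $[0,\delta^2]$ we have $q\le2p(0)^2+2\delta^4\|p'\|^2_{[0,1/2]}$. By (2) and (4),
$$p(0)^2\le Cr^2\int p^2\,dU_{\delta^4},\qquad\|p'\|^2_{[0,1/2]}\le Cr^6\int_0^{1/2}p^2 .$$
Finally, $p^2\le2q$ on $[0,1/2]$. ∎

We parametrize $\Delta^n$ by $(t,s,v_1,\dots,v_\ell)\in[0,1]^n$, setting
$$x_1=t,\qquad x_2=(1-t)s,\qquad x_{i+2}=(1-t)(1-s)\,v_i\prod_{j<i}(1-v_j)\quad(1\le i\le\ell).$$
Then $x_{n+1}=(1-t)(1-s)\prod_j(1-v_j)$. This map is a diffeomorphism between the interiors. We use it to transfer measures from the cube to the simplex. It is affine in each variable, so a polynomial of degree at most $2r$ in $\mathbf x$ has degree at most $2r$ in each new variable.

For $S\subseteq[\ell]$, let $\kappa_S$ be the product measure in $\mathbf v=(v_1,\dots,v_\ell)$ whose $i$-th factor is $\alpha$ if $i\in S$, and $\beta$ otherwise. For $J\subseteq[n+1]$, put
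$$S_J=\{i\in[\ell]:i+2\in J\}.$$
Let $q=x_Jp^2$ have degree at most $2r$. If $i\notin S_J$, then as a function of $v_i$ it is a square times a power of $1-v_i$, so Lemma 11 applies. For all fixed $t,s\in[0,1]$, we obtain
$$\int q\,d\kappa_S\le Cr^{6\ell}\delta\int q\,d\kappa_{S\cap S_J}\qquad(S\not\subseteq S_J).\tag{13}$$

### 6.2. Univariate weights with a given exponent

Fix $b>0$ and define $a_*<2$ by $1/a_*=1/b+1/2$. For $a\in[a_*,b]$ and $0<\epsilon\le1/6$, let $w_{a,\epsilon}$ vanish outside $[\epsilon,1]$, and on $[\epsilon,1]$ set
$$w_{a,\epsilon}(t)=\begin{cases}\exp(-t^{-\gamma}),\ \text{ where }\gamma=\frac1a-\frac12,&\text{if }a\le2,\\[2pt] t^{a/2-2}+\epsilon^{-1}\mathbf 1_{[\epsilon,2\epsilon]}(t),&\text{if }a>2.\end{cases}$$
For $a\le2$ we also allow $\epsilon=0$. For fixed $a$, the total mass is bounded independently of $\epsilon$. Since $0\le\gamma\le1/b$ in the first case, in both cases
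$$c\exp(-\epsilon^{-1/b})\le w_{a,\epsilon}(t)\le2/\epsilon\qquad(0<\epsilon\le t\le1).\tag{14}$$

**Lemma 12.** *Fix $a\in[a_*,b]$ and write $w=w_{a,\epsilon}$.*

*(i) If $q\in\mathbb R[t]$ has degree at most $2r$ and is nonnegative on $[0,1]$, then $\int tqw\ge cr^{-a}\int qw$.*

*(ii) For all small $\epsilon>0$ there is a square $\sigma\in\mathbb R[t]$ of degree $O(\epsilon^{-1/a}\log(1/\epsilon))$ with*
$$\int_0^{3\epsilon}\sigma w=1,\qquad\int_0^1t\sigma w\le C\epsilon,\qquad\|\sigma\|_{[0,1]}\le\exp\big(C\epsilon^{-1/b}\log(1/\epsilon)\big).$$

For $a<2$, part (i) is a simple form of the restricted range inequalities for exponential weights; see [10].

*Proof.* (i) We may assume that $r$ is large.

First let $a\le2$ and write $w_0=w_{a,0}$. We claim that, for some fixed $\lambda>0$ and $\eta=\lambda r^{-a}$,
$$\int_0^\eta qw_0\le\int_\eta^1qw_0 .\tag{15}$$
For $a=2$ this is (5). For $a<2$ the weight $w_0$ is increasing, so (3) and (4) give
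$$\int_0^\eta qw_0\le w_0(\eta)\|q\|_{[0,1]}\le Cr^2\exp\Big(6r\sqrt{2\eta}-(1-2^{-\gamma})\eta^{-\gamma}\Big)\int_{2\eta}^1qw_0 .$$
Here $r\sqrt\eta=\lambda^{1/a}\eta^{-\gamma}$. For small $\lambda$, the factor before the last integral therefore tends to zero as $r\to\infty$. This proves (15).

Inequality (15) also holds with $w$ in place of $w_0$. Indeed, its left side then vanishes if $\epsilon\ge\eta$, and its right side is unchanged otherwise. Hence $\int tqw\ge\frac\eta2\int qw$.

Now let $a>2$ and $\eta=1/(64r^2)$. If $\epsilon\ge\eta$, then $t\ge\eta$ on the support of $w$, and the claim is clear. Otherwise (5) and (4) give
$$\int tqw\ \ge\ \eta^{a/2-1}\int_\eta^1q\ \ge\ \eta^{a/2}\|q\|_{[0,1]}\ \ge\ cr^{-a}\int qw .$$

(ii) For $a\le2$, take $P=P_{N,3\epsilon}$ with $N=\lceil2\epsilon^{-1/a}\log(1/\epsilon)\rceil$. Using (6) on $[\epsilon,2\epsilon]$, we get
$$Z:=\int_0^{3\epsilon}P^2w\ \ge\ \frac\epsilon4\exp\big(2N\sqrt\epsilon-\epsilon^{-\gamma}\big)\ \ge\ \frac1\epsilon .$$
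So $\sigma=P^2/Z$ satisfies $\int t\sigma w\le3\epsilon+1/Z\le4\epsilon$. The bound on its norm follows from (6) and $\gamma\le1/b$.

For $a>2$, take $N=\lceil\epsilon^{-1/a}\rceil$. For small $\epsilon$ we have $2\epsilon\le N^{-2}$, so $Z:=\int_0^{3\epsilon}K_Nw\ge c$. By (7), $\int tK_Nw\le2\epsilon+CN^{-a}\le C\epsilon$. Take $\sigma=K_N/Z$. ∎

### 6.3. Construction of the measure

Let $0<a_0\le\dots\le a_\ell$ be as in Theorem 4 and put $b=a_\ell$. The hypothesis of the theorem says exactly that every $a_j$ lies in $[a_*,b]$. For $k\ge1$, put
$$\epsilon_k=\tfrac16(3\ell+3)^{-bk},\qquad\delta_k=\exp\big(-k^2\epsilon_k^{-1/b}\big),\qquad I_k=\Big(\frac1{k+1},\frac1k\Big].$$
Note that $\delta_{k+1}\le\delta_k^{3\ell+3}$. With $\kappa_S$ formed using $\delta=\delta_k$, define
$$\mu_k=\sum_{S\subseteq[\ell]}w_{a_{|S|},\epsilon_k}(t)\,dt\otimes\kappa_S\ +\ \delta_k^{3\ell+1}w_{a_*,0}(t)\,dt\,d\mathbf v,$$
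$$\mu=\sum_{k\ge1}\delta_k\,\mu_k\otimes\mathbf 1_{I_k}(s)\,ds .$$
The masses of the $\mu_k$ are uniformly bounded, so $\mu$ is finite. It is absolutely continuous, and the last term of $\mu_k$ makes its density positive in the interior of $\Delta^n$.

**Proposition 13.** *Let $0\le j\le\ell$.*

*(i) If $q=x_Jp^2$ has degree at most $2r$ and $|S_J|\le j$, then $\int x_1q\,d\mu\ge cr^{-a_j}\int q\,d\mu$.*

*(ii) For all large $r$ there is a density $x_3\cdots x_{j+2}\,p^2$ of degree at most $2r$ under which $x_1$ has mean $O((\log^7r/r)^{a_j})$. For $j=0$ the product $x_3\cdots x_{j+2}$ is empty.*

*Proof.* (i) Fix $k$ and $s\in I_k$. It suffices to prove the inequality for $\mu_k$. By Lemma 12(i), it holds for the last term of $\mu_k$ and for every term with $S\subseteq S_J$.

If $\epsilon_k\ge r^{-a_j}$, it also holds for the remaining terms, since they are supported in $\{t\ge\epsilon_k\}$.

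Otherwise $r\le\epsilon_k^{-1/a_0}$. Let $S\not\subseteq S_J$. By (13) and (14), the contribution of $S$ to $\int q\,d\mu_k$ is at most
$$C\,\epsilon_k^{-1-6\ell/a_0}\exp\big(\epsilon_k^{-1/b}\big)\,\delta_k$$
times the contribution of $S\cap S_J$. This factor is bounded in $k$. So the remaining terms increase $\int q\,d\mu_k$ by at most a constant factor, which proves (i).

(ii) Let $k$ be large, and write $\epsilon=\epsilon_k$ and $\delta=\delta_k$. Take $\sigma$ from Lemma 12(ii) with $a=a_j$. Let $s_k$ be the midpoint of $I_k$, and put
$$N=2\lceil k^5\log(1/\delta)\rceil,\qquad G(z)=\big(1-(z-s_k)^2\big)^N,$$
$$q=x_3\cdots x_{j+2}\;G(x_1+x_2)\,\sigma(x_1).$$
This polynomial has the required form, and its degree is $O(k^7\epsilon^{-1/a_j})$. Since $\log(1/\epsilon)=O(k)$, for large $k$ we have
$$\delta\,\|\sigma\|_{[0,1]}\le\epsilon,\qquad\delta\le N^{-1/2}.\tag{16}$$
The quantity $z=x_1+x_2=t+(1-t)s$ satisfies $\max\{s,t\}\le z\le1$. Also $0\le G(z)\le e^{-N(z-s_k)^2}$.

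*The region $s\notin I_k$.* If $s>1/k$, then $z-s_k\ge1/(4k^2)$. So $G(z)\le\delta^{3\ell+3}$ for large $k$. The region $s\le1/(k+1)$ has measure at most $C\delta_{k+1}\le C\delta^{3\ell+3}$. Together these regions contribute at most $C\delta^{3\ell+3}\|\sigma\|_{[0,1]}$ to $\int tq\,d\mu$.

*The region $s\in I_k$.* We have
$$\int_{I_k}G(z)\,ds\le CN^{-1/2}\quad(0\le t\le1),\qquad\int_{I_k}G(z)\,ds\ge cN^{-1/2}\quad(0\le t\le3\epsilon).\tag{17}$$
For the upper bound, substitute $z$ for $s$ if $t\le1/2$, and use $G(z)\le e^{-N/16}$ otherwise. For the lower bound, $z$ covers the interval $[s_k,s_k+N^{-1/2}]$, on which $G\ge1/4$.

Next, $x_3\cdots x_{j+2}\le v_1\cdots v_j$. By (12), the integral $\int v_1\cdots v_j\,d\kappa_S$ is $\Theta(\delta^{3j})$ for $S=[j]$, and $O(\delta^{3j+1})$ for every other $S$. The last term of $\mu_k$ also has mass $O(\delta^{3j+1})$. Adding all contributions and using (16), we obtain
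$$\int tq\,d\mu\ \le\ C\delta^{3j+1}N^{-1/2}\big(\epsilon+\delta\|\sigma\|_{[0,1]}\big)+C\delta^{3\ell+3}\|\sigma\|_{[0,1]}\ \le\ C\epsilon\,\delta^{3j+1}N^{-1/2}.$$

To bound $\int q\,d\mu$ from below, keep only $s\in I_k$, $t\le3\epsilon$ and the term $S=[j]$. There $x_3\cdots x_{j+2}\ge c\,v_1\cdots v_j$. So (17) gives
$$\int q\,d\mu\ge c\,\delta^{3j+1}N^{-1/2}.$$

The mean of $t$ under $q$ is therefore $O(\epsilon_k)$. Given $r$, choose the largest $k$ for which the degree bound $Ck^7\epsilon_k^{-1/a_j}$ is at most $2r$. Then $k=O(\log r)$ and $\epsilon_k=O((\log^7r/r)^{a_j})$. ∎

### 6.4. Proof of Theorem 4

For (i), apply Proposition 13 with $\ell=2$. The terms of $\Sigma$, $\mathcal Q$ and $\mathcal T$ have $|S_J|\le0$, $1$ and $2$, respectively. The densities of Proposition 13(ii) for $j=0,1,2$ lie in these three cones.

For (ii), take $\ell=1$ and consider
$$\pi:B^3\to\Delta^3,\qquad\pi(\mathbf y)=(y_1^2,\ y_2^2,\ 1-\|\mathbf y\|^2).$$
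Under this map $x_4=y_3^2$. Let $\tilde\mu$ be the measure on $B^3$ that is invariant under sign changes of the coordinates and has image $\mu$. It is absolutely continuous and has support $B^3$. The objective is $x_1\circ\pi=y_1^2$.

Any polynomial can be written as
$$p=\sum_{I\subseteq[3]}y_I\,p_I(y_1^2,y_2^2,y_3^2),\qquad y_I=\prod_{i\in I}y_i .$$
The cross terms of $p^2$ integrate to zero against $\tilde\mu$ and against $y_1^2\tilde\mu$. The remaining terms $y_I^2p_I^2$ are pullbacks of terms $x_J\tilde p^2$ with $3\notin J$, that is, with $S_J=\emptyset$. So Proposition 13(i) gives $E_r(\Sigma)\ge cr^{-a_0}$. Allowing the further factor $x_3=1-\|\mathbf y\|^2$ gives $E_r(\mathcal Q)\ge cr^{-a_1}$.

The densities of Proposition 13(ii) for $j=0$ and $j=1$ pull back to elements of $\Sigma_{4r}$ and $\mathcal Q_{4r}$. This gives the upper bounds. ∎

### 6.5. Proof of Theorem 5

Let $\ell=2$. Choose distinct points $s_1,s_2,\dots$ that are dense in $(0,1)$, and now put $\epsilon_k=\frac13\min\{\psi_k,1/k\}$. On the slice $s=s_k$, consider the measure
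$$\nu_k=\mathrm{Dirac}_{\epsilon_k}\otimes\kappa_{\{1,2\}}\ +\ \delta^9\,\mathbf 1_{[\epsilon_k,1]}(t)\,dt\,d\mathbf v\ +\sum_{S\ne\{1,2\}}\mathbf 1_{[1/2,1]}(t)\,dt\otimes\kappa_S .$$
We choose $\delta$, depending on $k$, small enough to meet two requirements.

First, consider
$$q_k=x_3x_4\prod_{i<k}\big(x_2-s_i(1-x_1)\big)^2\in\mathcal T_{2k}.$$
It vanishes on the slices $s=s_i$ with $i<k$. On the slice $s=s_k$ it is a positive multiple of $(1-t)^{2k}v_1(1-v_1)v_2$. Let $\delta\to0$ with $k$ fixed. By (12), the first term of $\nu_k$ contributes $\Theta(\delta^6)$ to $\int q_k\,d\nu_k$, and the others contribute $O(\delta^7)$. So for small $\delta$,
$$\int tq_k\,d\nu_k\le2\epsilon_k\int q_k\,d\nu_k .\tag{18}$$

Second, we require that for all $r$, and all $q=x_Jp^2$ of degree at most $2r$ with $|J|\le1$,
$$\int tq\,d\nu_k\ge\min\{\varphi_r,\tfrac14\}\int q\,d\nu_k .\tag{19}$$
This is automatic when $\varphi_r\le\epsilon_k$, which leaves finitely many $r$. For each of these, (3) and (4) bound the supremum of $q$ over $t\in[0,1]$ by a multiple of $\int_{1/2}^1q\,dt$, with a factor depending only on $r$. Combine this with (13) and with $\kappa_\emptyset\ge\delta^8d\mathbf v$. The first two terms of $\nu_k$ then contribute at most $O_r(\delta)$ times as much to $\int q\,d\nu_k$ as the last sum does. Since $t\ge1/2$ in that sum, (19) holds for small $\delta$.

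Finally, let $\mu=\sum_k\lambda_k\nu_k$. Choose the $\lambda_k>0$ successively, so small that $\lambda_k\nu_k$ has mass at most $2^{-k}$ and
$$\lambda_k\int q_i\,d\nu_k\le2^{-k}\epsilon_i\lambda_i\int q_i\,d\nu_i\qquad(i<k).$$
The measure $\mu$ is carried by countably many hyperplanes. Its support is $\Delta^4$, because the $s_k$ are dense and $\epsilon_k\to0$. By (19), $E_r(\mathcal Q)\ge\min\{\varphi_r,1/4\}$. By (18), the density $q_r$ gives $E_r(\mathcal T)\le3\epsilon_r\le\psi_r$. ∎

## 7. Concluding remarks

**Summary.** The three hierarchies of upper bounds compared in [11] are asymptotically distinct. For the Lebesgue measure on suitable domains, each can improve on the previous one by an arbitrarily large power of $r$. For absolutely continuous measures, the positive finite exponents are constrained exactly by their ordering and by $1/a_0\le1/a_2+1/2$. The measures of Section 6 are built for this purpose, and we claim no separation for the classical measures on the ball and simplex.

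**Dependence on the description.** The descriptions $\mathbf Y$ and $\mathbf Y'$ define the same set. For $f=t$ and the Lebesgue measure, Propositions 9 and 10 give $E_r(\mathcal Q)=O(r^{-b})$ for the first and $E_r(\mathcal T)=\Theta(r^{-2})$ for the second. So adding one redundant linear inequality can improve the rate by an arbitrarily large power of $r$.

**Further questions.** We have not determined which exponents other than even integers occur for the Lebesgue measure. Nor do we claim that the dimensions in our theorems are the smallest possible.

## Appendix A. Hermite interpolation along three strips

*Proof of Lemma 7.* We may assume that $\int_Rp^2=1$.

*Step 1: Taylor coefficients along each strip.* For $i=1,2,3$, put
$$Q_i(\xi,\zeta)=p\big(\xi\mathbf u_i+(\omega_i\zeta,0)\big).$$
This change of variables has Jacobian of absolute value $\omega_i$. So the integral of $Q_i^2$ over $[\tau,\frac12]^2$ is at most $1/\omega_i$. Apply (4) to $Q_i^2$ in each variable, and then (3) to $Q_i$ in each variable. This gives
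$$\|Q_i\|_{[0,1/2]^2}\le A\,\omega_i^{-1/2},\qquad A=Cr^2e^{Cr\sqrt\tau}.$$
By (2), the coefficient of $\xi^{j-l}\zeta^l$ in $Q_i$ has absolute value at most
$$A\,\omega_i^{-1/2}\frac{(8r^2)^j}{(2l)!\,(2j-2l)!}\le A_j\,\omega_i^{-1/2},\qquad A_j:=A\,\frac{(32r^2)^j}{(2j)!}.$$

Let $p_j$ be the homogeneous part of $p$ of degree $j$, and let $\phi_j(z)=p_j(z,1)$. With $(z_1,z_2,z_3)=(0,1,-1)$, the coefficient above equals $\pm\omega_i^l\phi_j^{(l)}(z_i)/l!$. Substituting the values of the $\omega_i$, we get
$$\frac{|\phi_j^{(l)}(0)|}{l!}\le A_j\,\tau^{-8(2l+1)},\qquad\frac{|\phi_j^{(l)}(\pm1)|}{l!}\le A_j\,\tau^{-8(4l+2)}.\tag{20}$$

*Step 2: Interpolation.* The polynomial $\phi_j$ has degree at most $j$. We recover it by Hermite interpolation at the first $j+1$ terms of the periodic sequence
$$0,\ 1,\ 0,\ -1,\ 0,\ 1,\ 0,\ -1,\ \dots$$
The $(l+1)$-st occurrences of $0$, $1$ and $-1$ are at positions $2l+1$, $4l+2$ and $4l+4$. By (20), every Taylor coefficient that enters the interpolation is bounded by
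$$W_j=A_j\,\tau^{-8(j+1)}.$$

Every divided difference of order $l$ formed from these nodes is then bounded by $2^lW_j$, by induction on $l$. Indeed, if all its nodes coincide, it is one of these Taylor coefficients. Otherwise it is the difference of two divided differences of order $l-1$, divided by a number of absolute value at least $1$.

The absolute values of the coefficients of the $l$-th Newton basis polynomial sum to at most $2^l$. By Newton's formula, the corresponding sum for $\phi_j$, and hence for $p_j$, is at most
$$\sum_{l\le j}4^lW_j\le2\cdot4^jW_j .$$

*Step 3: Summation.* On $D$ we have $|x|,|y|\le\tau^9$. Therefore
$$\|p\|_D\le\sum_{j}2\cdot4^jW_j\,\tau^{9j}\le 2A\tau^{-8}\sum_{j\ge0}\frac{(128r^2\tau)^j}{(2j)!}\le2A\tau^{-8}e^{12r\sqrt\tau}.$$
Since $D$ has area $\pi\tau^{18}$, we conclude that
$$\int_Dp^2\le C\,r^4\tau^2e^{Cr\sqrt\tau}.$$
The lemma follows from $r^4\tau^2=(r\sqrt\tau)^4\le24e^{r\sqrt\tau}$. ∎
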